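# OPTIMAL RATES OF SUBDIFFERENTIAL CONVERGENCE FOR DISCRETE APPROXIMATIONS OF CONVEX STOCHASTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birge and Qi proved that the subdifferentials of epiconvergent closed convex functions converge wherever the limit is differentiable. We give a quantitative form of this theorem in which the approximating distribution may also be cut down to $\nu$ scenarios. Let the integrand be convex in $n\ge2$ variables and integrable at each point of an open set. We construct $\nu$-point distributions, depending on the integrand, for which the subdifferentials converge at every differentiability point in that set, with error $O(\nu^{-1/2-1/(2n)})$ almost everywhere. This is faster than Monte Carlo sampling and cannot be improved in general. For integrands with Lipschitz constant one, we find the best worst-case error, up to constants depending on $n$, as a function of $\nu$ and of the curvature of the expectation. For the same class we find the optimal $L^p$ rates on a ball for all finite $p\ge1$ except $p=4n/(n-1)$, where the rate changes form.

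**Keywords:** approximation, subdifferential, scenario reduction, stochastic programming.

## Section 1. Introduction

A *convex stochastic program* has the form

$$\text{minimize } E_f(x):=\int_\Xi f(x,\xi)P(d\xi)\quad\text{subject to } x\in X,\tag{1.1}$$

where

- $P$ is a probability measure on a measurable space $\Xi$,
- $f:\Re^n\times\Xi\to\Re\cup\{+\infty\}$ is convex in $x$ and measurable in $\xi$,
- $X\subseteq\Re^n$ is closed and convex.

We assume $n\ge2$ throughout. In computation, $P$ is replaced by a *$\nu$-point distribution* $Q$, i.e., a convex combination of at most $\nu$ Dirac measures on $\Xi$. We write $E_f^Q$ for the resulting expectation. How accurate can its subgradients be? For convex functions $g'$ and $g$ that are finite near $x$, put

$$\Delta(g',g;x)=\max\{\|u-v\|:u\in\partial g'(x),\ v\in\partial g(x)\},\qquad \Delta_Q(x)=\Delta(E_f^Q,E_f;x).$$

If $g$ is differentiable at $x$, this is the Hausdorff distance between the two subdifferentials.

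Attouch [2] and Wets [21] showed that epiconvergence of closed convex functions gives convergence of the graphs of their subdifferentials. Birge and Qi [3, Theorem 2.3] deduced that $\Delta(g^\nu,g;x)\to0$ at each point where the limit $g$ is differentiable, and applied this to (1.1). Their theorem gives no rate.

Later work has mostly concerned empirical measures. Shapiro and Xu [16] proved uniform laws for enlarged subdifferentials. Davis and Drusvyatskiy [5] obtained the rate $\nu^{-1/2}$, up to a logarithm, for the distance between the graphs. Ruan [14] obtained this rate uniformly in $x$, up to logarithms, for convex-composite integrands under a Vapnik–Chervonenkis (VC) condition. Tian and Royset showed that uniform convergence can fail for convex integrands when $n\ge2$ [19], and gave sufficient conditions for it [20]. By the central limit theorem, independent sampling cannot do better than $\nu^{-1/2}$ at a point where $\nabla_xf(x,\xi)$ has finite nonzero variance.

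One may instead adapt the scenarios to the problem, as Henrion and Römisch [8] propose for function values. The result closest to ours is due to Siegel [17], who built on work of Matoušek [11]. For the integrands $\max\{0,\langle a,x\rangle+b\}$, with $\|a\|=1$ and $|b|\le1$, he obtained the rate $\nu^{-1/2-1/(2n)}$ for derivatives, uniformly on the unit ball. His proof uses Haussler's packing bound [7] for half-spaces. General convex integrands have no such VC structure [19].

We treat all convex integrands. Define

$$R(\nu,\kappa)=\min\Big\{1,\ \nu^{-1/2}\,\Phi\Big(\frac{\kappa^{(n-1)/2}}{\nu}\Big)\Big\},\qquad \Phi(s)=\begin{cases}s^{1/(2n)},&s\le1,\\ \sqrt{1+\log s},&s>1.\end{cases}\tag{1.2}$$

Suppose $f$ has Lipschitz constant one in $x$. We show that a single $\nu$-point distribution achieves $\Delta_Q(x)\le CR(\nu,\kappa(x))$ on the whole unit ball, where $\kappa(x)\ge1$ bounds the second difference quotients of $E_f$ at $x$. The constant depends only on $n$. Neither the dimension of $\xi$ nor any continuity in $\xi$ enters.

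In Section 2, we prove a covering theorem for subgradient selections that takes the place of the VC condition. The main theorem is in Section 3. It applies to any approximating distribution and contains the theorem of Birge and Qi. In Section 4, we derive $L^p$ rates and remove the Lipschitz assumption from the asymptotic statements. In Section 5, we show that (1.2) is the right worst-case order for all $\nu$ and $\kappa$, and that the almost everywhere rate is optimal. Section 6 shows that, for Lipschitz integrands, the scenarios may be selected from a sample.

## Section 2. Subgradient Selections

Let $B$ be the closed Euclidean unit ball, $e_i$ the unit vectors, and vol the Lebesgue measure. The letters $C$ and $c$ denote positive constants that depend only on $n$ and on any parameter shown as a subscript. We write $P\phi=\int\phi\,dP$.

We call $f$ *normalized* if $f(\cdot,\xi)$ is convex and 1-Lipschitz on $\Re^n$ and $f(0,\xi)=0$ for all $\xi$. A convex $L$-Lipschitz function on a ball extends to such a function on $\Re^n$ by infimal convolution with $L\|\cdot\|$. For normalized $f$, the multifunction $\xi\mapsto\partial f(x,\xi)$ has measurable selections [13, Chapter 14], and by [4, Theorem 2.7.2],

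$$\partial E_f(x)=\{Pu: u\text{ is a measurable selection of }\partial f(x,\cdot)\}.\tag{2.1}$$

For a finite convex function $g$, let

$$\omega_g(x,r)=\frac1r\sum_{i=1}^n[g(x+re_i)+g(x-re_i)-2g(x)].$$

This is nonnegative, nondecreasing in $r$ and linear in $g$. It is at most $2n$ if $g$ is 1-Lipschitz. For $\kappa\ge1$ and $\eta\ge0$, we say that $x$ is a *$(\kappa,\eta)$-point* of $g$ if

$$\omega_g(x,r)\le\kappa r+\eta\quad\text{for all }r>0.$$

If a Lipschitz $g$ is differentiable at $x$, then $\omega_g(x,r)\to0$ as $r\downarrow0$. Hence, for each $\eta>0$, $x$ is a $(\kappa,\eta)$-point for some $\kappa$. Let $\kappa_g(x)\in[1,+\infty]$ be the least $\kappa$ for which $x$ is a $(\kappa,0)$-point.

The first proposition is elementary. Part (a) quantifies the argument in [3], and the square root in (b) is familiar from [5].

**Proposition 2.1** *Let $g$ and $g'$ be finite convex functions on $\Re^n$, which in (b) and (c) are 1-Lipschitz.*

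(a) *If $\|y-x\|\le r/(2\sqrt n)$, $u\in\partial g(y)$ and $v\in\partial g(x)$, then $\|u-v\|\le2\sqrt n\,\omega_g(x,r)$. If $\|y-x\|\le r$, then $\omega_g(y,r)\le C\omega_g(x,4\sqrt n\,r)$.*

(b) *Let $|g'-g|\le\epsilon$ on $2B$, let $x\in B$ be a $(\kappa,\eta)$-point of $g$, and put $\eta'=\eta+5n\sqrt{\kappa\epsilon}$. Then $\Delta(g',g;x)\le\eta'$, and $x$ is a $(2n\kappa,\eta')$-point of $g'$.*

(c) *$\mathrm{vol}\{x\in B:\kappa_g(x)>t\}\le C/t$ for $t>0$.*

**Proof:**

(a). The convex function $\tilde g(z)=g(z)-g(x)-\langle v,z-x\rangle$ is nonnegative and is at most $r\omega_g(x,r)$ at the points $x\pm re_i$. The same bound holds on $x+(r/\sqrt n)B$, which lies in their convex hull. Since $u-v\in\partial\tilde g(y)$, a step of length $r/(2\sqrt n)$ from $y$ in the direction $u-v$ gives the first claim.

The $i$th term of $\omega_g(y,r)$ is at most $\|u_+-u_-\|$, where $u_\pm\in\partial g(y\pm re_i)$. These points are within $2r$ of $x$, so the second claim follows from the first.

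(b). The case $\epsilon>\kappa$ is trivial, and the case $\epsilon=0$ follows by a limit. Otherwise let $r_0=\sqrt{\epsilon/\kappa}\in(0,1]$. For $u\in\partial g'(x)$ and $v\in\partial g(x)$,

$$\pm u_i\le[g(x\pm r_0e_i)-g(x)+2\epsilon]/r_0,\qquad \mp v_i\le[g(x\mp r_0e_i)-g(x)]/r_0.$$

Thus $\|u-v\|\le\omega_g(x,r_0)+2n\epsilon/r_0\le\eta'$. For $r\le1$ and $\rho=\max\{r,r_0\}$,

$$\omega_{g'}(x,r)\le\omega_{g'}(x,\rho)\le\omega_g(x,\rho)+4n\epsilon/\rho\le\kappa r+\eta'.$$

For $r>1$ we have $\omega_{g'}(x,r)\le2n\kappa r$.

(c). We may assume $t\ge1$. On a line parallel to $e_i$, the second derivative of $g$ is a measure $\mu$ of mass at most 2. The $i$th term of $\omega_g(x,r)$ is at most $\mu((x_i-r,x_i+r))$. So if $\kappa_g(x)>t$, then for some $i$ the maximal function of $\mu$ exceeds $t/(2n)$ at $x_i$. The Hardy–Littlewood weak type inequality and the Fubini Theorem give (c). ∎

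The next theorem bounds the number of essentially different subgradient selections. We count them by the volumes of approximate subdifferentials. Volume arguments of a similar kind are used to count caps in polytope approximation [1] [6].

**Theorem 2.2** *Let $f$ be normalized, and for each $x\in B$ fix a measurable selection $u_x$ of $\partial f(x,\cdot)$. For each integer $N\ge1$ there is a set $X_N\subseteq B$ of at most $N$ points such that, for all $\kappa,\eta$ and every $(\kappa,\eta)$-point $x\in B$ of $E_f$,*

$$\min_{y\in X_N}P\|u_x-u_y\|\le C\Big[\eta+\big(\kappa^{(n-1)/2}/N\big)^{1/n}\Big].\tag{2.2}$$

**Proof:**

If $N<3^n$, any single point will do. Assume $N\ge3^n$. Let $G=E_f+\frac12\|\cdot\|^2$. For $x\in B$ and $h\ge0$, let

$$K(x,h)=\{z:G(y)\ge G(x)+\langle z,y-x\rangle-h\ \text{ for all }y\},$$

and let $d(x,h)$ be its diameter. By [12, Section 23], this compact convex set has support function

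$$v\mapsto\inf_{t>0}\,[G(x+tv)-G(x)+h]/t.\tag{2.3}$$

As a function of $h\ge0$, (2.3) is finite, concave, nondecreasing and upper semicontinuous, hence continuous. So $\mathrm{vol}\,K(x,h)$ is continuous in $h$.

Because of the quadratic term, $K(x,h)$ contains $x+v+\sqrt{2h}\,B$ for any $v\in\partial E_f(x)$. By (2.3), it is contained in $x+(1+\sqrt{2h})B$. It also contains a point at distance at least $d(x,h)/2$ from $x+v$, and therefore a cone of that height with base radius $\sqrt{2h}$. Thus

$$\mathrm{vol}\,K(x,h)\ge c\,d(x,h)\,h^{(n-1)/2}.\tag{2.4}$$

The diameter is at most the sum of the widths in the coordinate directions. By (2.3), this sum is at most $\omega_{E_f}(x,r)+nr+2nh/r$ for every $r>0$. Taking $r=\sqrt{h/\kappa}$, or $r\downarrow0$ if $h=0$, we get at a $(\kappa,\eta)$-point

$$d(x,h)\le\eta+4n\sqrt{\kappa h}.\tag{2.5}$$

For $z\in\Re^n$, let $p$ minimize $G-\langle z,\cdot\rangle$. Then $z-p\in\partial E_f(p)$. By (2.1), we may fix a selection $w_z$ of $\partial f(p,\cdot)$ with $Pw_z=z-p$. We claim that

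$$P\|w_z-u_x\|\le n\,d(x,h)\quad\text{whenever }z\in K(x,h).\tag{2.6}$$

Let $\alpha(\xi)=f(x,\xi)-f(p,\xi)-\langle w_z(\xi),x-p\rangle\ge0$. Then

$$P\alpha=G(x)-G(p)-\langle z,x-p\rangle-\tfrac12\|x-p\|^2\le h.$$

Both $w_z(\xi)$ and $u_x(\xi)$ are $\alpha(\xi)$-subgradients of $f(\cdot,\xi)$ at $x$. So for all $t,t'>0$,

$$|\langle w_z(\xi)-u_x(\xi),e_i\rangle|\le\frac{f(x+te_i,\xi)-f(x,\xi)+\alpha(\xi)}{t}+\frac{f(x-t'e_i,\xi)-f(x,\xi)+\alpha(\xi)}{t'}.$$

Integrate, and replace $E_f$ by $G$, which increases the right hand side by $(t+t')/2$. By (2.3), the infimum over $t,t'$ is then at most the width of $K(x,h)$ in the direction $e_i$. Summing over $i$ proves (2.6).

Now let $V=\mathrm{vol}(3B)/N\le\mathrm{vol}\,B$. Let $h_x$ be the least $h\ge0$ with $\mathrm{vol}\,K(x,h)\ge V$, and write $K_x=K(x,h_x)$ and $d_x=d(x,h_x)$. Then $h_x\le1/2$, so $K_x\subseteq3B$.

Suppose $x$ is a $(\kappa,\eta)$-point with $d_x>2\eta$. By (2.5), $h_x\ge c\,d_x^2/\kappa>0$. Continuity and (2.4) then give $V=\mathrm{vol}\,K_x\ge c\,d_x^n\kappa^{-(n-1)/2}$. Hence every $(\kappa,\eta)$-point satisfies

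$$d_x\le2\eta+C\big(\kappa^{(n-1)/2}/N\big)^{1/n}.\tag{2.7}$$

Choose sets $K_y$ one at a time. At each step, consider the sets disjoint from those already chosen, and take one whose diameter is at most twice the infimum of their diameters. This infimum is positive because all volumes are at least $V$. The process stops after at most $N$ steps. Let $X_N$ consist of the chosen points $y$.

For any $x\in B$, the first chosen $K_y$ that meets $K_x$ has $d_y\le2d_x$. Applying (2.6) twice at a common point $z$ gives $P\|u_x-u_y\|\le3nd_x$. Now (2.2) follows from (2.7). ∎

## Section 3. Discrete Distributions

We use the partial coloring theorem of Lovett and Meka [10, Theorem 4]. Let finitely many $v_j\in\Re^k$ and $\lambda_j\ge0$ satisfy $\sum_j\exp(-\lambda_j^2/16)\le k/16$. Then there is $y\in[-1,1]^k$ such that $|\langle y,v_j\rangle|\le\lambda_j\|v_j\|$ for all $j$ and $|y_i|=1$ for at least $k/2$ indices. Their statement has $|y_i|\ge1-\delta$ for any small $\delta>0$, and the form above follows by compactness.

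The device of repeatedly coloring the lighter atoms, used next, comes from [11] [17].

**Proposition 3.1** *Let $\nu\ge100$. For $l=0,1,\dots$, let $\mathcal F_l$ be a family of at most $(\nu/100)2^{4^l-1}$ measurable functions from $\Xi$ to $[0,1]$. Then there is a $\nu$-point distribution $Q$ with*

$$Q\phi=P\phi\quad(\phi\in\mathcal F_0),\qquad\big|\sqrt{Q\phi}-\sqrt{P\phi}\big|\le300\cdot2^l/\sqrt\nu\quad(\phi\in\mathcal F_l,\ l\ge1).\tag{3.1}$$

**Proof:**

The inequality is automatic when $4^l>\nu$, so only finitely many functions matter. The mean of a bounded random vector lies in the convex hull of its values. Hence some finitely supported probability measure $Q$ integrates all these functions exactly.

Suppose the current measure $Q=\sum w_i\delta_{\xi_i}$ has $J>\nu$ atoms, listed by increasing weight. Let $k=\lceil J/2\rceil$. Then $w_i\le2/J$ for $i\le k$, so the vector $v_\phi=(w_i\phi(\xi_i))_{i\le k}$ satisfies $\|v_\phi\|^2\le2Q\phi/J$. Take $\lambda=0$ for $\mathcal F_0$ and for the constant function 1. Take $\lambda=12\cdot2^l$ for $\mathcal F_l$, $l\ge1$. Since

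$$1+\frac\nu{100}+\frac\nu{100}\sum_{l\ge1}2^{4^l}e^{-9\cdot4^l}\le\frac{3\nu}{100}\le\frac k{16},$$

the partial coloring theorem gives a vector $y$. Changing its sign if necessary, at least $k/4$ coordinates equal $-1$.

Replace $w_i$ by $w_i(1+y_i)$ for $i\le k$. The new probability measure $Q'$ has at most $7J/8$ atoms and agrees with $Q$ on $\mathcal F_0$. For $\phi\in\mathcal F_l$ we have $|Q'\phi-Q\phi|\le12\cdot2^l\sqrt{2Q\phi/J}$, and so

$$\big|\sqrt{Q'\phi}-\sqrt{Q\phi}\big|\le12\cdot2^l\sqrt{2/J}.$$

Repeat until at most $\nu$ atoms remain. The sum of $J^{-1/2}$ over all steps is at most $\nu^{-1/2}/(1-\sqrt{7/8})\le16\nu^{-1/2}$. This proves (3.1). ∎

We choose the families by chaining, with nets of doubly exponential size as in [18].

**Proposition 3.2** *Let $f$ be normalized and $\nu\ge500n$. There are families $\mathcal F_l$, of the sizes allowed in Proposition 3.1, such that every probability measure $Q$ satisfying (3.1) has*

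$$\Delta_Q(x)\le C[\eta+R(\nu,\kappa)]$$

*for all $\kappa,\eta$ and every $(\kappa,\eta)$-point $x\in B$ of $E_f$.*

**Proof:**

Let $N_l=\lfloor\nu/(500n)\rfloor\,2^{4^l-1}$. For $r_l=CN_l^{-1/n}$, there is a set $Y_l\subseteq B$ of at most $N_l$ points that comes within $r_l/(2\sqrt n)$ of every point of $B$. Let $T_l=X_{N_l}\cup Y_l$, with $X_{N_l}$ from Theorem 2.2.

Put $\rho(x,y)=P\|u_x-u_y\|$, and let $\pi_l(y)$ be a $\rho$-nearest point to $y$ in $T_l$. For $y\in T_l$, define

$$v_{y,0}=u_y,\qquad v_{y,l}=u_y-u_{\pi_{l-1}(y)}\quad(l\ge1).$$

Let $\mathcal F_l$ consist of

- the positive and negative parts of the coordinates of $v_{y,l}/2$, for $y\in T_l$;
- the functions $\xi\mapsto\omega_{f(\cdot,\xi)}(y,r_l)/(2n)$, for $y\in Y_l$.

Then $|\mathcal F_l|\le5nN_l$, as required. If $Q$ satisfies (3.1), then $Qv_{y,0}=Pv_{y,0}$ and

$$\|Qv_{y,l}-Pv_{y,l}\|\le C\Big[2^l\sqrt{P\|v_{y,l}\|/\nu}+4^l/\nu\Big].\tag{3.2}$$

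Fix a $(\kappa,\eta)$-point $x\in B$. Since $\Delta_Q\le2$, we may assume $R:=R(\nu,\kappa)<1$. Let $s=\kappa^{(n-1)/2}/\nu$. Let $L$ be the least integer with $2^{4^L}\ge(\kappa\nu)^n$, and put $\beta=\eta+4^L/\nu$. Note that $\kappa r_L\le C/\nu$.

Choose $y_L\in Y_L$ within $r_L/(2\sqrt n)$ of $x$. The second part of Proposition 2.1(a) gives $\omega_{E_f}(y_L,r_L)\le C\beta$. By (3.1), also $\omega_{E_f^Q}(y_L,r_L)\le C\beta$. Apply the first part of Proposition 2.1(a), with center $y_L$, to $E_f$, to $E_f^Q$ and to each $f(\cdot,\xi)$. This gives

$$\Delta_Q(x)\le C\beta+\|Qu_{y_L}-Pu_{y_L}\|,\qquad\rho(x,y_L)\le C\beta.\tag{3.3}$$

For $l=L-1,\dots,0$, let $y_l=\pi_l(y_{l+1})$. Put $\delta_l=\rho(x,y_l)$ and $\tau_l=\min\{1,(s2^{-4^l})^{1/n}\}$. By the triangle inequality, Theorem 2.2 and $\rho\le2$,

$$\delta_l\le2\delta_{l+1}+\rho(x,T_l)\le2\delta_{l+1}+C(\eta+\tau_l).$$

Hence

$$\delta_l\le C\Big[2^{L-l}\beta+\sum_{j=l}^{L-1}2^{j-l}\tau_j\Big],\qquad\sum_{l=0}^L2^l\sqrt{\delta_l}\le C\Big[2^L\sqrt\beta+\sum_{j\ge0}2^j\sqrt{\tau_j}\Big].$$

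We have $u_{y_L}=\sum_{l=0}^Lv_{y_l,l}$, and $P\|v_{y_l,l}\|\le\delta_l+\delta_{l-1}$ for $l\ge1$. Also $2^L\sqrt{\beta/\nu}\le\beta$. So (3.2) and (3.3) yield

$$\Delta_Q(x)\le C\Big[\eta+4^L/\nu+\nu^{-1/2}\sum_{j\ge0}2^j\sqrt{\tau_j}\Big].\tag{3.4}$$

If $s\le1$, the sum in (3.4) is at most $Cs^{1/(2n)}$. If $s>1$, let $j_0\ge0$ be least with $2^{4^{j_0}}\ge s$. Then $\tau_{j_0+i}\le2^{(1-4^i)/n}$ for $i\ge0$, so the sum is at most $C2^{j_0}\le C\sqrt{1+\log s}$. In both cases the last term of (3.4) is at most $CR$.

Finally, $\kappa\le(s\nu)^2$ gives $4^L\le C(\log\nu+\max\{0,\log s\})$. Since $s\ge1/\nu$ and $n\ge2$, we have $(\log\nu)/\nu\le C\nu^{-3/4}\le CR$. Also $\max\{0,\log s\}/\nu\le R^2\le R$. Thus $4^L/\nu\le CR$, and the proof is complete. ∎

We can now state the main theorem. In it, $P'$ may be $P$ itself or any approximation of $P$.

**Theorem 3.3** *Let $f$ be normalized, let $P'$ be a probability measure on $\Xi$, and let $\nu\ge1$. There is a $\nu$-point distribution $Q$, depending only on $f$, $P'$ and $\nu$, with the following property. Suppose that*

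(i) *$g$ is convex and 1-Lipschitz, and $|E_f^{P'}-g|\le\epsilon$ on $2B$;*

(ii) *$x\in B$ is a $(\kappa,\eta)$-point of $g$.*

*Then*

$$\Delta(E_f^Q,g;x)\le C\big[\eta+\sqrt{\kappa\epsilon}+R(\nu,\kappa)\big].\tag{3.5}$$

*If $P'$ has finite support, $Q$ may be taken on that support.*

**Proof:**

If $\nu<500n$, then $R(\nu,\kappa)\ge c$ and any $Q$ will do. Otherwise apply Propositions 3.1 and 3.2 with $P'$ in place of $P$. By Proposition 2.1(b), $\Delta(E_f^{P'},g;x)\le\eta'$ and $x$ is a $(2n\kappa,\eta')$-point of $E_f^{P'}$. Hence

$$\Delta(E_f^Q,E_f^{P'};x)\le C[\eta'+R(\nu,2n\kappa)].$$

Since $R(\nu,2n\kappa)\le CR(\nu,\kappa)$, adding the two bounds gives (3.5). For the last claim, replace $\Xi$ by the support of $P'$. ∎

**Remark:** If $g$ is differentiable at $x$, then $\eta$ may be taken arbitrarily small. So the left hand side of (3.5) tends to zero whenever $\epsilon\to0$ and $\nu\to\infty$.

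This contains Theorem 2.3 of [3]. Near a differentiability point of their limit, epiconvergent closed convex functions converge uniformly [13, Theorem 7.17], and so are eventually equi-Lipschitz. After a local rescaling, each is a normalized integrand on a one-point space, where $Q=P'$. That special case needs only Proposition 2.1(b). The new content of (3.5) is that the conclusion survives discarding all but $\nu$ scenarios, at the price $R(\nu,\kappa)$. ∎

## Section 4. Convex Stochastic Programs

We first take $P'=P$ and $g=E_f$. We set $R(\nu,+\infty)=1$ and $p^*=4n/(n-1)$.

**Corollary 4.1** *If $f$ is normalized, there are $\nu$-point distributions $P_\nu$ such that*

(a) *$\Delta_{P_\nu}(x)\le CR(\nu,\kappa_{E_f}(x))$ for all $x\in B$;*

(b) *for $1\le p<\infty$ with $p\ne p^*$,*

$$\|\Delta_{P_\nu}\|_{L^p(B)}\le C_p\begin{cases}\nu^{-\frac12-\frac1{2n}},&p<p^*,\\ \nu^{-\frac12-\frac2{(n-1)p}},&p>p^*.\end{cases}$$

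**Proof:**

Part (a) is (3.5) with $\eta=\epsilon=0$. Since $\Phi$ is nondecreasing, (a) and Proposition 2.1(c) give

$$\int_B\Delta_{P_\nu}^p\,dx\le C_p\,\nu^{-p/2}\int_0^{\mathrm{vol}\,B}\Phi\big((C/t)^{(n-1)/2}/\nu\big)^p\,dt.$$

If $p<p^*$, use $\Phi(s)\le Cs^{1/(2n)}$ and the integrability of $t^{-p/p^*}$ at zero. If $p>p^*$, substitute $t=\nu^{-2/(n-1)}t'$ and integrate over all $t'>0$. The new integrand grows like a power of a logarithm at zero and decays like $(t')^{-p/p^*}$ at infinity, so its integral is finite. ∎

For the asymptotic statements, a change of measure removes the Lipschitz assumption. No second moments are needed.

**Theorem 4.2** *Suppose that*

(i) *$f:\Re^n\times\Xi\to\Re\cup\{+\infty\}$ is convex in $x$ and measurable in $\xi$;*

(ii) *$f(x,\cdot)$ is $P$-integrable for each $x$ in an open set $D$.*

*Then there are $\nu$-point distributions $P_\nu$ such that*

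(a) *$E_f^{P_\nu}\to E_f$ uniformly on compact subsets of $D$;*

(b) *$\Delta_{P_\nu}(x)\to0$ at every $x\in D$ where $E_f$ is differentiable;*

(c) *$\Delta_{P_\nu}(x)=O(\nu^{-\frac12-\frac1{2n}})$ at every $x\in D$ where $\omega_{E_f}(x,r)=O(r)$ as $r\downarrow0$, and in particular at almost every $x\in D$.*

**Proof:**

After a null set is removed from $\Xi$, every $f(\cdot,\xi)$ is finite on a countable dense subset of $D$. By convexity it is then finite on $D$.

Enumerate the rational pairs $(x_k,t_k)$, $k\ge1$, with $t_k>0$ and $x_k+4\sqrt n\,t_kB\subseteq D$. By the proof of Proposition 2.1(a), the subgradients of $f(\cdot,\xi)$ on $x_k+2t_kB$ are bounded by a fixed multiple of the sum of $|f(\cdot,\xi)|$ over $2n+1$ points of $D$. So $f(\cdot,\xi)$ has an integrable Lipschitz constant $L_k(\xi)$ on that ball. We take $L_k\ge1+|f(x_k,\cdot)|$.

Put $\Lambda_k=2^kPL_k$ and $W=1+\sum_kL_k/\Lambda_k$. Then $PW=2$. Remove the null set where $W=+\infty$, and let $d\tilde P=(W/2)\,dP$. The function

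$$f_k(z,\xi)=\frac{f(x_k+t_kz,\xi)-f(x_k,\xi)}{t_k\Lambda_kW(\xi)},\qquad z\in2B,$$

extends to a normalized integrand.

Given $\nu$, call $k$ active if $\nu_k:=\lfloor2^{-k-1}\nu\rfloor\ge500n$. For each active $k$, take the families of Proposition 3.2 for $(f_k,\tilde P,\nu_k)$, and unite them level by level. This uses at most half of the sizes allowed in Proposition 3.1. Add to level zero the function $1/W$ and, for each active $k$, the function $\frac12+f(x_k,\cdot)/(2\Lambda_kW)$. These are at most $1+\log_2\nu$ functions, so for large $\nu$ Proposition 3.1 applies to $\tilde P$. Let $\tilde Q$ be the resulting measure, and put $dP_\nu=(2/W)\,d\tilde Q$. For small $\nu$, choose $P_\nu$ arbitrarily.

Exactness at level zero shows that $P_\nu$ has mass one and that $E_f^{P_\nu}(x_k)=E_f(x_k)$ for active $k$. Each $k$ is eventually active and the $x_k$ are dense in $D$. So (a) follows from [12, Theorem 10.8].

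For $z\in B$ we have $\partial E_f^{P_\nu}(x_k+t_kz)=2\Lambda_k\partial E_{f_k}^{\tilde Q}(z)$, and likewise for $P$ and $\tilde P$. Moreover, (3.1) remains true with $\nu_k$ in place of $\nu$. By Proposition 3.2, for active $k$,

$$\Delta_{P_\nu}(x_k+t_kz)\le C\Lambda_k[\eta+R(\nu_k,\kappa)]$$

at each $(\kappa,\eta)$-point $z\in B$ of $E_{f_k}^{\tilde P}$. The balls $x_k+t_kB$ cover $D$. Letting $\nu\to\infty$ and then $\eta\downarrow0$ gives (b). Taking $\eta=0$ gives (c), whose last assertion follows from Proposition 2.1(c). ∎

Theorem 4.2 applies, for example, to a two-stage linear program whose recourse function never equals $-\infty$ and is integrable at each point of $D$. All second-stage data, including the recourse matrix, may be random.

## Section 5. Lower Bounds

We show that no choice of scenarios and weights does better in general. The first step produces a function that is far, at most points, from every member of a large family of low-dimensional spaces.

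**Proposition 5.1** *For $K\ge1$ and $0<\delta<1$ there is $\gamma=\gamma(K,\delta)\in(0,1)$ with the following property. Let $(\Omega,\lambda)$ be a probability space and let $Z:\Omega\to\Re^S$ be measurable. Suppose that*

(i) *$S\le\|Z\|^2\le KS$ on $\Omega$;*

(ii) *$\int\langle\alpha,Z\rangle^2d\lambda\le K\|\alpha\|^2$ for all $\alpha\in\Re^S$;*

(iii) *$\mathcal V$ is a family of at most $2^S$ linear spaces of measurable functions on $\Omega$, each of dimension at most $\gamma S$.*

*Then there is $\sigma\in[-1,1]^S$ such that*

$$\lambda\{|\langle\sigma,Z\rangle-v|\le\gamma\sqrt S\}\le\delta\quad\text{for all }V\in\mathcal V\text{ and }v\in V.\tag{5.1}$$

**Proof:**

Let $J=\lceil\delta S/(4K)\rceil$ and $\gamma\le\delta/(8K)$. Call $(x_1,\dots,x_J)\in\Omega^J$ *spread* if each $Z(x_j)$ is at distance at least $\sqrt{S/2}$ from the span of its predecessors.

If $\Pi$ is an orthogonal projection of rank less than $J$, then (ii) gives

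$$\lambda\{\|\Pi Z\|^2>S/2\}\le2K(J-1)/S\le\delta/2.$$

Choosing the points one at a time and using (i), we see that if $\lambda(A)>\delta$, the spread tuples in $A^J$ have measure at least $(\delta/2)^J$.

Let $\sigma$ be standard Gaussian in $\Re^S$. Fix $V\in\mathcal V$ and a spread tuple. The vector $Y=(\langle\sigma,Z(x_j)\rangle/\sqrt S)_j$ has covariance $\Sigma$ with $\det\Sigma\ge2^{-J}$ and $\mathrm{tr}\,\Sigma\le KJ$. Let $E=\{(v(x_j))_j:v\in V\}$, so that $\dim E\le J/2$.

Let $\Sigma_1$ and $\Sigma_2$ be the compressions of $\Sigma$ to $E$ and $E^\perp$. Then $\det\Sigma_1\le e^{\mathrm{tr}\,\Sigma}$, and Fischer's inequality gives $\det\Sigma\le\det\Sigma_1\det\Sigma_2$. So the projection of $Y$ on $E^\perp$ has density at most $(2e^K)^{J/2}$. In dimension $k\ge J/2$, a ball of radius $\gamma\sqrt J$ has volume at most $(2\pi e\gamma^2J/k)^{k/2}\le(6\gamma)^{J/2}$. Hence

$$\mathrm{Prob}\{\mathrm{dist}(Y,E)\le\gamma\sqrt J\}\le(12e^K\gamma)^{J/2}.$$

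If (5.1) fails for some $v\in V$, then $\mathrm{dist}(Y,E)\le\gamma\sqrt J$ on a set of spread tuples of measure at least $(\delta/2)^J$. By the Fubini Theorem and Markov's inequality, the latter event has probability at most $(48e^K\gamma/\delta^2)^{J/2}$. Since $J\ge\delta S/(4K)$, this is at most $4^{-S}$ when $\gamma(K,\delta)$ is small enough.

The union over $\mathcal V$ therefore has probability at most $2^{-S}$. But $\sigma\in[-1,1]^S$ has probability greater than $2^{-S}$. ∎

We now build the integrands. Each is a smoothed kink inside a thin slab, and it carries a separate perturbation in each of many cells. The idea of storing independent information along a kink is that of Tian and Royset [19].

Fix the following smooth functions.

- $\chi$ is the $n$th derivative of a function that is supported in $(-1,2)$ and equals $e^t$ on $[0,1]$. Thus $\chi'\ge1$ on $[0,1]$ and $\chi'(0)=1$.
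- $\psi$ is convex, with $\psi''\ge1+|\chi''|$ on $[-1,2]$ and $\psi''=0$ outside $[-2,3]$.
- $\vartheta:\Re^{n-1}\to\Re^{n-1}$ has period 2 in each variable and is the identity on $[0,1]^{n-1}$.
- $\zeta:\Re^{n-1}\to[0,1]$ equals 1 on $[0,1]^{n-1}$ and is supported in $(-\frac12,\frac32)^{n-1}$.

Given $\kappa\ge1$, let $m$ be the largest power of two with $m^2\le\kappa$. Let $M=m^{n-1}$, so that $2^{1-n}\kappa^{(n-1)/2}\le M\le\kappa^{(n-1)/2}$. Write $x=(x',x_n)$. For $j\in\{0,\dots,m-1\}^{n-1}$, define the cell

$$\Omega_j=\{x:\ y:=mx'-2j\in[0,1]^{n-1},\ \ z:=m^2x_n\in[0,1]\}.$$

The union $\Omega$ of the $M$ cells lies in $[0,2]^n$ and has volume $m^{-2}$.

For integers $q\ge1$ and $b$, and for $a\in\{0,\dots,q-1\}^{n-1}$ and $\theta\in[-1,1]^M$, put

$$\ell(x)=qm^2x_n-\langle a,\vartheta(mx')\rangle-b,\qquad A(x)=\sum_j\theta_j\zeta(mx'-2j),$$

$$F(x)=\frac{\psi(\ell(x))+A(x)\chi(\ell(x))}{qm^2}+C_1\|x\|^2.$$

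The first and second derivatives of $\ell$ are bounded by $Cqm^2$. Also $|A|\le1$, $\|\nabla A\|\le Cm$ and $\|\nabla^2A\|\le Cm^2$. The second derivative of $\psi(\ell)+A\chi(\ell)$ along a unit vector $v$ is

$$(\psi''+A\chi'')\ell_v^2+2\chi'A_v\ell_v+\chi A_{vv}+(\psi'+A\chi')\ell_{vv}.$$

Where $\ell\in[-1,2]$, the first two terms sum to at least $\ell_v^2+2\chi'A_v\ell_v\ge-Cm^2$. Elsewhere their sum is nonnegative. The last two terms are at most $Cqm^2$ in absolute value. So $F$ is convex for a suitable $C_1$ depending only on $n$. The same estimates give

$$\|\nabla F\|\le C\ \text{ on }4\sqrt n\,B,\qquad F_{vv}\le C+Cqm^2\,\mathbf 1\{-2\le\ell\le3\}.\tag{5.2}$$

On $\Omega_j$,

$$\ell=qz-\langle a,y\rangle-b,\qquad\partial_nF=\psi'(\ell)+2C_1x_n+\theta_j\chi'(\ell).\tag{5.3}$$

We shall use lists $F_1,\dots,F_S$ of such functions whose average has second derivatives at most $Cm^2$. Given a list, let $P$ be uniform on $\Xi=\{1,\dots,S\}$, and let

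$$f(x,i)=c_1[F_i(2\sqrt n\,x)-F_i(0)],\qquad x\in2B.$$

For small $c_1$ this has Lipschitz constant $1/(2n)$, and we extend it to $\Re^n$ with that constant. Decreasing $c_1$ if necessary, $\omega_{E_f}(x,r)\le m^2r$ for all $x\in B$ and $r>0$. So $f$ is normalized and $\kappa_{E_f}\le\kappa$ on $B$. The scaling takes $\Omega$ into $B$ and changes volumes and gradients by constant factors, so we may compute with the $F_i$.

**Theorem 5.2** *Let $\nu\ge1$ and $\kappa\ge1$.*

(a) *Suppose $\kappa^{(n-1)/2}\le\nu$ and $0<\delta<1$. There are a normalized $f$ and a finitely supported $P$, with $\kappa_{E_f}\le\kappa$ on $B$, and a set $\Omega'\subseteq B$ of volume at least $c/\kappa$, such that every $\nu$-point distribution $Q$ has $\Delta_Q\ge c_\delta R(\nu,\kappa)$ on all but a fraction $\delta$ of $\Omega'$.*

(b) *For all $\nu$ and $\kappa$ there are a normalized $f$ and a finitely supported $P$, with $\kappa_{E_f}\le\kappa$ on $B$, such that every $\nu$-point distribution $Q$ has $\sup_B\Delta_Q\ge cR(\nu,\kappa)$.*

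**Proof:**

(a). Since $M$ is a power of two, there is an $M\times M$ matrix $H$ with entries $\pm1$ and orthogonal rows. Index the scenarios by $i=(a,b,k)$, where $a$ is as above, $-(n-1)q\le b<q$ and $1\le k\le M$. Thus $S=nq^nM$. Scenario $i$ has $\theta_j=\sigma_iH_{kj}$, where $q$ and $\sigma\in[-1,1]^S$ are chosen below.

For fixed $x$ and $a$, at most six of the $nq$ values of $b$ give $\ell\in[-2,3]$. By (5.2), the average of the $F_i$ has second derivatives at most $Cm^2$.

Let $\lambda$ be uniform on $\Omega$. On $\Omega_j$ put

$$Z_i=\sqrt{nq}\,H_{kj}\,\chi'(\ell),\qquad U_i=\psi'(\ell)+2C_1x_n.$$

These functions do not depend on $\sigma$, and $\partial_nF_i=U_i+\sigma_iZ_i/\sqrt{nq}$ by (5.3).

We check (i) and (ii) of Proposition 5.1, with $K$ depending only on $n$. For each $x\in\Omega$ and each $a$, at least one $b$ gives $\ell\in[0,1]$, and at most three give $\ell\in(-1,2)$. This proves (i). By the orthogonality of the rows of $H$ and the substitution $t=qz$,

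$$\int\langle\alpha,Z\rangle^2d\lambda\le n\sum_k\int_{[0,1]^{n-1}}\int_\Re\Big|\sum_{a,b}\alpha_{abk}\,\chi'(t-\langle a,y\rangle-b)\Big|^2dt\,dy.$$

Let $\Gamma_{ak}(\tau)=\sum_b\alpha_{abk}e^{-2\pi\mathrm i\tau b}$. By Plancherel's theorem, the $k$th double integral equals

$$\int_\Re|\widehat{\chi'}(\tau)|^2\int_{[0,1]^{n-1}}\Big|\sum_a\Gamma_{ak}(\tau)e^{-2\pi\mathrm i\tau\langle a,y\rangle}\Big|^2dy\,d\tau.$$

Cover $[0,1]$ by whole periods of length $1/|\tau|$. Orthogonality then bounds the inner integral by $(1+1/|\tau|)^{n-1}\sum_a|\Gamma_{ak}(\tau)|^2$. Since $\chi'$ is the $(n+1)$st derivative of a smooth compactly supported function,

$$|\widehat{\chi'}(\tau)|^2(1+1/|\tau|)^{n-1}\le C/(1+\tau^2).$$

Each $\Gamma_{ak}$ has period one, so Parseval's identity gives (ii).

Take $\gamma=\gamma(K,\delta)$, and let $q$ be least with $S\ge4\nu/\gamma$. Since $M\le\nu$, we have $q\le C_\delta(\nu/M)^{1/n}$ and $S\le C_\delta\nu$.

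Fix any space $V_0$ of continuous functions on $\Omega$ of dimension at most $\nu$. Here $V_0=\{0\}$ suffices; the general case is used in Theorem 5.3. For each set $I$ of at most $\nu$ scenarios, let $V_I$ be spanned by $V_0$, by $\sum_{i=1}^SU_i$, and by $U_i$ and $Z_i$ for $i\in I$. Then $\dim V_I\le4\nu\le\gamma S$. Choose $\sigma$ by Proposition 5.1 for this family.

For any real weights $w_i$ and any $v_0\in V_0$, there is $v\in V_I$ with

$$\frac1S\sum_{i=1}^S\partial_nF_i-\sum_{i\in I}w_i\partial_nF_i-v_0=\frac{\langle\sigma,Z\rangle-v}{S\sqrt{nq}}.\tag{5.4}$$

On all but a fraction $\delta$ of $\Omega$, the absolute value of (5.4) exceeds

$$\gamma/\sqrt{nqS}\ge c_\delta\,\nu^{-1/2}(M/\nu)^{1/(2n)}\ge c_\delta R(\nu,\kappa).$$

This proves (a), with $\Omega'=\Omega/(2\sqrt n)$.

(b). Let $s=\kappa^{(n-1)/2}/\nu$ and $s_0=(100\cdot2^n)^2$. If $s\le s_0$, apply (a) with $\delta=1/2$ and with $\min\{\kappa,\nu^{2/(n-1)}\}$ in place of $\kappa$. So assume $s>s_0$, and put

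$$k=\min\{\nu,\lfloor\tfrac12\log_2s\rfloor\},\qquad d=\lceil2\nu/k\rceil,\qquad T=100d.$$

There are $h^1,\dots,h^T\in\{-1,1\}^d$ such that

$$\frac1T\sum_t|\langle\alpha,h^t\rangle|\ge\|\alpha\|/6\quad\text{for all }\alpha\in\Re^d.\tag{5.5}$$

This is a known embedding; see [15]. Indeed, for independent random signs and $\|\alpha\|=1$, Khintchine's inequality shows that the left hand side has mean at least $1/\sqrt3$. Symmetrization and contraction [9] bound its expected uniform deviation from the mean by $4\sqrt{d/T}=0.4$.

Since $T2^k\le200\nu\sqrt s\le M$, we may give each pair $(t,\varsigma)\in\{1,\dots,T\}\times\{-1,1\}^k$ its own cell. Take $q=1$, $a=0$ and $b=0$. Use $S=kd\in[2\nu,3\nu]$ scenarios $(l,r)$, with $l\le k$ and $r\le d$. Scenario $(l,r)$ has $\theta_j=\varsigma_lh_r^t$ in the cell of $(t,\varsigma)$, and $\theta_j=0$ in unused cells. By (5.2), all second derivatives are at most $Cm^2$.

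Let $Q$ have at most $\nu$ atoms. Write the weights of $Q-P$ as a matrix with rows $\alpha^1,\dots,\alpha^k\in\Re^d$. Its entries sum to zero. Their absolute values sum to at least $1/2$, because $Q$ omits at least half of the scenarios.

At a point with $x_n=0$ in the cell of $(t,\varsigma)$, (5.3) shows that the error in the $n$th partial derivative is $\sum_l\varsigma_l\langle\alpha^l,h^t\rangle$. Maximize over $\varsigma$ and average over $t$. By (5.5), in some cell the error is at least

$$\frac16\sum_l\|\alpha^l\|\ge\frac1{12\sqrt d}\ge c\sqrt{k/\nu}\ge cR(\nu,\kappa).$$

This proves (b). ∎

**Remark:** By Corollary 4.1(a) and Theorem 5.2(b),

$$cR(\nu,\kappa)\le\sup_{f,P}\ \inf_Q\ \sup_{x\in B}\Delta_Q(x)\le CR(\nu,\kappa).$$

Here $f$ is normalized, $\kappa_{E_f}\le\kappa$ on $B$, and $Q$ is a $\nu$-point distribution. In particular, the curvature-free bound of [17] does not extend to all convex integrands. Theorem 5.2(a), with $\kappa=1$ and with $\kappa=\nu^{2/(n-1)}$, shows that both rates in Corollary 4.1(b) are optimal. We do not determine the exact order at $p=p^*$. ∎

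The examples so far depend on $\nu$. A single program shows that the rate in Theorem 4.2(c) cannot be improved by any prescribed factor.

**Theorem 5.3** *Let $a_\nu>0$ with $a_\nu\to0$. There are a normalized $f$, a measure $P$ with $\kappa_{E_f}=1$ on $B$, and a cube $\Omega'\subseteq B$, such that every sequence of $\nu$-point distributions $P_\nu$ satisfies*

$$\limsup_{\nu\to\infty}\ \frac{\Delta_{P_\nu}(x)}{a_\nu\,\nu^{-\frac12-\frac1{2n}}}=+\infty\quad\text{for almost every }x\in\Omega'.$$

**Proof:**

For $\kappa=1$, the set $\Omega'$ of Theorem 5.2(a) is a fixed cube, and $R(\nu,1)=\nu^{-1/2-1/(2n)}$. Let $b_k\le1$ be the constant of that theorem for $\delta=2^{-k}$. We construct examples $(f^k,P^k)$ on disjoint finite sets $\Xi_k$, together with amplitudes $\epsilon_k$, starting from $\epsilon_1=1$.

At stage $k$, choose $\nu_k$ larger than all earlier choices and than the number of earlier scenarios, with $a_{\nu_k}\le2^{-k}\epsilon_kb_k/k$. Carry out the construction of Theorem 5.2(a) for $\nu_k$ and $\delta=2^{-k}$. In it, let $V_0$ be spanned by the $n$th partial derivatives of all earlier scenario functions. Put

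$$\rho_k=2^{-k}\epsilon_kb_kR(\nu_k,1),\qquad\epsilon_{k+1}=\rho_k/4.$$

Let $P=\sum_k2^{-k}P^k$, and let $f=\epsilon_kf^k$ on $\Xi_k$. Then $f$ is normalized and $\kappa_{E_f}=1$ on $B$.

Consider $\partial_nE_f-\partial_nE_f^{P_{\nu_k}}$. By (5.4), the scenarios of the first $k$ stages contribute at least $\rho_k$ in absolute value, on all but a fraction $2^{-k}$ of $\Omega'$. The later scenarios contribute at most $2\epsilon_{k+1}=\rho_k/2$. Outside the exceptional fraction, therefore,

$$\Delta_{P_{\nu_k}}(x)\ge\rho_k/2\ge(k/2)\,a_{\nu_k}R(\nu_k,1).$$

The Borel–Cantelli lemma completes the proof. ∎

## Section 6. Application to Sampling

The distribution $Q$ in Theorem 3.3 does not depend on the limit $g$. It can therefore be selected from a sample, without further knowledge of $P$. This gives a counterpart, with a rate, of Corollary 2.6 of [3].

**Corollary 6.1** *Suppose that $f$ is normalized. Let $P'_\nu$ be the empirical measure of $\nu^4$ independent observations from $P$, and let $P_\nu$ be the distribution on at most $\nu$ of them given by Theorem 3.3. Then, with probability one, conclusions (b) and (c) of Theorem 4.2 hold with $B$ in place of $D$.*

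**Proof:**

We have $|f|\le2$ on $2B$. By Hoeffding's inequality, $|E_f^{P'_\nu}-E_f|>\nu^{-3/2}$ at a given point of $2B$ with probability at most $2e^{-\nu/8}$. Apply this on a $\nu^{-3/2}$-net of $2B$ with at most $C\nu^{3n/2}$ points. By the Borel–Cantelli lemma, with probability one, $|E_f^{P'_\nu}-E_f|\le3\nu^{-3/2}$ on $2B$ for all large $\nu$. Now use (3.5) with $g=E_f$, noting that $\nu^{-3/4}\le\nu^{-1/2-1/(2n)}$. ∎

Thus, for a normalized integrand and $0<t<1$, one fixed set of

$$O\big(\kappa^{(n-1)/(2n+2)}\,t^{-2n/(n+1)}\big)$$

weighted scenarios supplies subgradients of accuracy $t$ at every point of $B$ with $\kappa_{E_f}\le\kappa$, by Corollary 4.1(a). This holds however an algorithm chooses its iterates. Independent sampling in general needs order $t^{-2}$ scenarios even at one point. These bounds count the scenarios retained; we make no claim about the cost of selecting them.
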